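# How Many Votes Does Consensus Take? Optimal Elicitation and a Computational Threshold in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Deliberation platforms look for common ground in a high-dimensional opinion space, but each participant answers only a limited number of questions. We determine the cost of this limit for the net-agreement objective of Blair et al. Suppose that voters approve balls or halfspaces in $\mathbb R^d$, with $d\ge\mathrm{polylog}(1/\epsilon)$, and that each casts at most $k$ votes on sampled issues. The number of votes needed to find an $\epsilon$-optimal region is

$$\tilde\Theta\left(\frac d{\epsilon^2}+\frac d{\epsilon^4}\min\Big\{1,\frac dk\Big\}^2\right).$$

The upper bound is non-adaptive and holds for every class of VC dimension $O(d)$. The lower bound allows arbitrary adaptive routing. The budget $k\approx d/\epsilon$ is also a computational threshold. Above it, the optimal $\tilde O(d/\epsilon^2)$ votes suffice in polynomial time. Polynomially below it, assuming that Learning With Errors is hard, no polynomial-time platform that meets each voter once can compete even with the best single ball.

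## 1 Introduction

Platforms such as Polis [Small et al., 2021] ask participants to approve or reject one another's statements, and use the answers to locate agreement. Blair et al. [2026] turn this task into a learning problem. Issues are drawn from a distribution that reflects their salience, and a region is scored by the net approval it contains. They give a PAC guarantee for intervals on a line when every voter's label is available on every sampled issue. They leave open how to handle higher dimensions, and how to spend as few queries as possible, with a computationally viable method.

We answer these questions together. There are two obvious approaches in dimension $d$. The first ignores who cast each vote and fits one model to the pooled data. It takes about $d/\epsilon^4$ votes. The second learns each of $1/\epsilon^2$ voters individually and averages the results. It takes about $d/\epsilon^3$ votes, and asks every participant $d/\epsilon$ questions. A platform would like to know whether fewer votes suffice, whether adaptive routing helps, and whether many brief participants can replace a few patient ones.

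Our contributions are:

- A non-adaptive algorithm for every per-voter budget $k$ and every VC class of approval regions (Theorem 4.1).
- A matching lower bound for balls and halfspaces, on both votes and voters, against fully adaptive platforms (Theorem 4.3).
- A polynomial-time implementation with $\tilde O(d/\epsilon^2)$ votes once $k$ reaches $d/\epsilon$, up to a logarithm (Section 3.1).
- A proof, under Learning With Errors (LWE), that a polynomially smaller budget rules out polynomial time (Theorem 4.5).

Thus, in the worst case, finding consensus efficiently requires some voters to answer nearly enough questions to be learned individually. Only a small fraction of the voters need to do so.

### 1.1 A Concrete Example

Consider a consultation on city transport in which statements are represented by text embeddings. Cyclists, drivers and bus riders form three equal groups, and each group approves a ball around its ideal policy. The best region is the union of the three pairwise intersections, which is generally not a ball. With a more varied population its shape can be much more complicated.

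The table gives the optimal worst-case cost of finding such a region, up to logarithms.

| Votes per participant | Total votes |
|---|---|
| At most $k$, where $k\le d$ | $d/\epsilon^4$ |
| At most $k$, where $d\le k\le d/\epsilon$ | $d^3/(k^2\epsilon^4)$ |
| At most $k$, where $k\ge d/\epsilon$ | $d/\epsilon^2$ |
| The same number for everyone, chosen optimally | $d/\epsilon^{8/3}$ |

Raising the budget from one vote to $d$ votes does not reduce the total. The best design mixes many short questionnaires with a few long ones.

## 2 Problem Definition

Issues are drawn from an unknown distribution $P$ on $\mathbb R^d$. Let $\mathcal C$ be a known class of approval regions of VC dimension $O(d)$, such as balls, halfspaces or axis-aligned boxes. We identify a region in $\mathcal C$ with its label function $c:\mathbb R^d\to\{-1,1\}$ and make the usual measurability assumptions.

**Definition 2.1 (Net Agreement).** An *electorate* is a distribution $\mu$ on $\mathcal C$. Its net agreement on issue $x$ is $l(x)=\mathbb E_{c\sim\mu}[c(x)]$.

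For a finite electorate, this is the combined label of Blair et al. divided by the number of voters.

**Definition 2.2 (Protocol).** A protocol may draw independent issues from $P$ and recruit independent voters from $\mu$. A *query* asks a recruited voter $c$ about an issue $x$ that has been drawn, and returns the vote $c(x)$. All choices may be randomized and adaptive. We write $k$, $Q$ and $N$ for worst-case bounds on the votes per voter, the total votes and the number of voters. A protocol is *single-visit* if it finishes with each voter before recruiting the next.

Issues that are drawn but not voted on do not count towards $Q$.

### 2.1 Objective Function: Regret in Net Agreement

**Definition 2.3 (Regret).** The score of a region $R$ is $\Phi(R)=\int_R l\,dP$. The best region is $R^*=\{l>0\}$, and the regret of $R$ is $\Phi(R^*)-\Phi(R)$. A protocol is *$\epsilon$-optimal* if its expected regret is at most $\epsilon$ for all $P$ and $\mu$.

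The regret equals $\int_{R\triangle R^*}|l|\,dP$. Hence, with norms taken under $P$, every function $f$ satisfies

$$\Phi(R^*)-\Phi(\{f>0\})\le\|f-l\|_1.\tag{1}$$

Expected regret and PAC guarantees are interchangeable up to logarithms. To obtain confidence $1-\delta$, repeat the protocol $O(\log(1/\delta))$ times and compare the outputs on fresh single votes. For the converse, take $\delta=\epsilon$.

Throughout, $0<\epsilon\le1/8$ and $\lambda=\lceil\ln(d/\epsilon)\rceil$. Tildes hide powers of $\lambda$. We set

$$Q^*=\frac d{\epsilon^2}+\frac d{\epsilon^4}\min\Big\{1,\frac dk\Big\}^2.$$

## 3 Algorithm for Multilevel Region Selection

Fix a rule that returns a member of $\mathcal C$ consistent with a voter's answers. Let $h_j$ be its output on her first $2^j$ random issues, and put $h_{-1}=0$. The algorithm averages crude fits over many voters. It then estimates each successive refinement from fewer voters.

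We never use more than $k_0=\lceil Cd\lambda/\epsilon\rceil$ votes per voter, where $C$ is a large constant. We may therefore assume $k\le k_0$. A consistent hypothesis fitted to $t$ random examples has expected error $O(d\ln(2t)/t)$ [Blumer et al., 1989]. So there is a number $V=O(d\lambda)$, with $V\ge1$, such that

$$\mathbb E\,P(h_j\ne c)\le\eta_j:=\min\{1,V/2^j\}\qquad\text{whenever }2^j\le k.$$

Let $J\ge-1$ be the largest integer with $2^{J+1}\le k$. Define

$$k'=\lceil2^J\rceil,\qquad T=\Big\lceil\frac{\eta_J}{\epsilon^2}\Big\rceil,\qquad N'=T+\Big\lceil\frac{\lambda\eta_JTd}{k'\epsilon^2}\Big\rceil,\qquad m'=\Big\lceil\frac{\lambda^3Td}{\epsilon^2}\Big\rceil.$$

**Algorithm 1 (Multilevel Region Selection).**

1. For $j=0,\dots,J$, recruit $N_j=\lceil(J+1)\eta_j/\epsilon^2\rceil$ new voters and ask each about $2^j$ fresh issues. Let $\Delta_j$ be the average of their functions $h_j-h_{j-1}$.
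2. Set $\hat\psi=\sum_j\Delta_j$. If $\eta_J\le\epsilon$, return $\{\hat\psi>0\}$.
3. Recruit $N'$ new voters and fit $h_J$ for each. Ask each about $k'$ further fresh issues $x$, and record the residuals $y=c(x)-h_J(x)$. This gives $m=k'N'$ pairs $(x_i,y_i)$.
4. Draw $m'$ more issues $x'_i$, without querying them.
5. Let $\mathcal F$ consist of the regions $\{\hat\psi+\frac1T\sum_{t=1}^T(f_t-f'_t)>0\}$ with $f_t,f_t'\in\mathcal C\cup\{0\}$. Return a region $R\in\mathcal F$ that maximizes
$$\hat\Phi(R)=\frac1{m'}\sum_{i}\hat\psi(x'_i)\mathbf 1_R(x'_i)+\frac1m\sum_iy_i\mathbf 1_R(x_i).$$

**Proposition 3.1.** *Let $\psi=\mathbb E\,h_J$. Then $\mathbb E\|\hat\psi-\psi\|_1\le4\epsilon$ and $\|\psi-l\|_1\le2\eta_J$.*

*Proof.* The expectations telescope, so $\mathbb E\hat\psi=\psi$. We also have
$$\mathbb E\|h_j-h_{j-1}\|_2^2\le4(\eta_j+\eta_{j-1})\le12\eta_j.$$
The voters are independent, so $\mathbb E\|\hat\psi-\psi\|_2^2\le\sum_j12\eta_j/N_j\le12\epsilon^2$. This gives the first claim. The second follows from $\|\psi-l\|_1\le\mathbb E\|h_J-c\|_1\le2\eta_J$. ∎

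### 3.1 Algorithmic Complexity

Step 1 uses $O(\lambda^2/\epsilon^2)$ voters. Its number of votes is

$$\sum_j2^jN_j\le(J+1)^2V/\epsilon^2+2^{J+1}=O(d\lambda^3/\epsilon^2).$$

With the full budget $k_0$ we have $\eta_J\le\epsilon$. The algorithm then stops in step 2, with expected regret at most $6\epsilon$ by (1). Its only substantial computation is fitting individual voters. This is a linear program for balls and halfspaces, and a bounding-box computation for boxes. For these classes the algorithm runs in polynomial time, and membership in its output can be tested in polynomial time.

In this case $\hat\psi$ approximates $l$ in $L_1$. It therefore estimates the scores of all regions at once, so the best region of any prescribed shape can also be selected without further votes.

## 4 Theoretical Analysis

**Theorem 4.1 (Upper Bound).** *For every $k\ge1$, Algorithm 1, run with $\epsilon$ divided by a suitable constant, is $\epsilon$-optimal. It uses $\tilde O(Q^*)$ votes and $\tilde O(Q^*/k+\epsilon^{-2})$ voters. It is single-visit, and every query is on a fresh random issue.*

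*Proof (sketch).* The residuals have second moment $O(\eta_J)$. This saves one factor $\eta_J$ in the number of terms needed to approximate their mean, and another in the variance of the empirical score. The full proof is in Appendix A. ∎

Both lower bounds use voters who give an informative answer only on a hidden set of issues. Call the elements of $[s]\times[B]$ *features*. A *pattern* is a set with one feature from each of the $s$ rows. Put $r=\lfloor B/(30\lambda)\rfloor$. A list of patterns is *expanding* if any $t\le4r$ of them together contain at least $(1-1/\lambda)st$ features.

Each issue $x$ will have a pattern $S_x$. For $\eta\in[\epsilon,1]$, an *$\eta$-gated voter* draws a uniform sign $\xi$ and independently *flags* each feature with probability $1-\eta^{1/s}$. An issue is *open* for her if none of its features is flagged, which happens with probability $\eta$. She votes $\xi$ on all other issues. Her votes on open issues may depend on her flags and on further randomness, but not on $\xi$. Thus only open issues contribute to $l$.

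A *hit* is a query on an issue that is open for the queried voter. We assume without loss of generality that no query is repeated.

**Lemma 4.2.** *(a) A list of $M$ independent uniform patterns is expanding except with probability at most $2Me^{-s/\lambda}$.*

*Now suppose that a protocol queries independent $\eta$-gated voters on issues from a fixed list with expanding patterns.*

*(b) If $30\eta k\le r$, any given voter receives $r$ or more hits with probability at most $2^{-r}$.*

*(c) Let $H\ge30\eta Q$ be an integer. With probability at most $2^{-H}$, there are at least $H$ hits and no voter receives more than $r$ of the first $H$.*

*Parts (b) and (c) remain true if each voter adds flags as a function of her initial flags.*

The proof is in Appendix B.

**Theorem 4.3 (Lower Bound).** *Let $\mathcal C$ be the class of balls or the class of halfspaces in $\mathbb R^d$, where $d\ge C\lambda^4$ for a sufficiently large constant $C$. For every $k\ge1$, every $\epsilon$-optimal protocol has*
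$$Q=\tilde\Omega(Q^*)\qquad\text{and}\qquad N=\tilde\Omega(Q^*/k+\epsilon^{-2}).$$
*This holds even if the protocol knows $P$ and may return to earlier voters.*

*Proof (sketch).* We construct electorates that realize arbitrary majority outcomes on a set of issues that may be much larger than $d$. A voter who receives $t$ hits can be simulated from $4t$ tosses of slightly biased coins, with one coin per issue. Lemma 4.2 limits the hits, and a testing bound determines how many tosses are needed. The full proof is in Appendix C. ∎

**Corollary 4.4 (Equal Questionnaires).** *In the setting of Theorem 4.3, suppose that all recruited voters must answer the same number of questions, fixed in advance. The optimal total is then $\tilde\Theta(d/\epsilon^{8/3})$.*

*Proof.* For questionnaires of length $k$, Theorems 4.1 and 4.3 show that the optimal total is $Nk=\tilde\Theta(Q^*+k/\epsilon^2)$. For the upper bound we pad the shorter questionnaires. The expression is minimized, up to constants, at $k=d\epsilon^{-2/3}$. ∎

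We turn to running time. Let $q$ be the least prime above $n^4$. Let $\chi$ be a centred Gaussian of standard deviation $\sqrt n$, rounded to an integer.

**Assumption (LWE).** Let $A$ be a uniform matrix over $\mathbb Z_q$ with $n$ rows and polynomially many columns. Let $t\in\mathbb Z_q^n$ be uniform, and let $e$ have independent entries from $\chi$. No polynomial-time algorithm distinguishes $(A,A^\top t+e)$ from uniform with non-negligible advantage.

This standard assumption follows from the quantum hardness of approximating worst-case lattice problems within polynomial factors [Regev, 2009].

**Theorem 4.5 (Computational Threshold).** *Assume LWE. Fix $\alpha\in(0,1)$ and $\rho>0$, and put $\epsilon=d^{-\rho}$. Let $\mathcal C$ be the class of balls or the class of halfspaces. No polynomial-time single-visit protocol with*
$$k\le d^{1-\alpha}/\epsilon$$
*guarantees $\mathbb E\,\Phi(R)\ge\sup_{R'\in\mathcal C}\Phi(R')-\epsilon$ for all $P$, all $\mu$ and all large $d$. This holds even if its output $R$ may be an arbitrary circuit.*

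The benchmark here is weaker than in Definition 2.3. It is the direct analogue of the best interval in Blair et al. Standard VC bounds show that it can be met with $O(d/\epsilon^2)$ votes at $k=1$, so the obstacle is purely computational.

*Proof (sketch).* Each issue is an encrypted bit. A voter holds one key per feature, and her vote on an open issue is correlated with the bit. Every voter's keys are tied together by her own random shares of a public vector, so partial keys from different voters cannot be usefully combined. One session is too short to cover the pattern of a fresh issue. The full proof is in Appendix D. ∎

## 5 Related Work

Blair et al. [2026] introduce the objective, prove a passive bound in one dimension and study query savings experimentally. Halpern et al. [2023] study Polis-style elicitation in which each arriving voter answers a bounded number of questions. Springham et al. [2026] elicit box preferences through coordinate queries. Both of these works seek proportional committees. Chooi et al. [2026] give tight query bounds for selecting one statement from the proportional veto core. Ge et al. [2026] recover the moments of a population of linear voters from very few comparisons each. Their platform may query any direction, whereas ours is limited to sampled issues.

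The closest lower bound is due to Diakonikolas, Kane and Ma [2024]. They show that learning one halfspace from a polynomial-size pool takes $\tilde\Omega(d/\epsilon)$ labels, and the path counting in Lemma 4.2 follows their argument. Trade-offs between the number of subjects and the observations per subject are known for smooth mean functions [Cai and Yuan, 2011] and for metalearning [Aliakbarpour et al., 2024]. To our knowledge, neither the trade-off of Theorems 4.1 and 4.3 nor the threshold of Theorem 4.5 was known.

Several of our tools are borrowed. Step 1 of the algorithm is a multilevel Monte Carlo estimator [Heinrich, 2001; Giles, 2008], and step 5 uses Maurey's sparsification [Pisier, 1981]. In Appendix C, truncating the square root of a density resembles van Dam's [1998] oracle interrogation. The consistent local distributions are of the kind used in hierarchy lower bounds for parity constraints [Schoenebeck, 2008].

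Kearns and Valiant [1994] derived hardness of learning from public-key encryption. Klivans and Sherstov [2009] did so by expressing lattice decryption through threshold functions. Tiegel [2023] proves lattice-based hardness of agnostically learning halfspaces from independent examples. Our setting gives the learner many adaptive queries to each noiseless voter. To withstand them, we use an additive-sharing variant of the fuzzy identity-based encryption of Agrawal et al. [2012].

## 6 Conclusion and Future Work

We determined, up to logarithms, how many votes and voters are needed to find a consensus region in high dimension under every per-voter budget. Adaptive routing does not improve these worst-case rates. The budget $d/\epsilon$ is where the vote count reaches its minimum and, under LWE, where polynomial time becomes possible. Several questions remain.

**Boxes and Low Dimensions:** Our lower bounds do not cover boxes or fixed $d$. Some condition on $d$ is needed, since binary search learns a half-line from logarithmically many votes.

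**Returning Voters:** Theorem 4.3 allows interleaved sessions, but our proof of Theorem 4.5 needs single visits.

**Noisy Voters:** We assume that each voter follows a region in $\mathcal C$ exactly. It would be useful to know how individual noise changes the trade-off, and how the multilevel design performs on real deliberations.

## Appendix A: Proof of Theorem 4.1

Section 3.1 covers the case $\eta_J\le\epsilon$, so assume $\eta_J>\epsilon$. No voter answers more than $k$ questions. This includes $k=1$, where $J=-1$ and fitting $h_J=0$ takes no votes.

**Part 1: $\mathcal F$ contains a good region.** The random residual $g=c-h_J$ satisfies $\mathbb Eg=l-\psi$ and $\mathbb E\|g\|_2^2\le4\eta_J$. The average of $T$ independent copies of $g$ therefore has expected $L_1$ distance at most $\sqrt{4\eta_J/T}\le2\epsilon$ from $l-\psi$. Some realization attains this bound. By (1), $\mathcal F$ contains a region of regret at most $\|\hat\psi-\psi\|_1+2\epsilon$.

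**Part 2: scores are estimated uniformly.** Let $\bar g$ be the average residual function of the voters in step 3. Since $N'\ge T$, Part 1 and Proposition 3.1 give
$$\mathbb E\|\hat\psi+\bar g-l\|_1\le6\epsilon.$$

Condition on $\hat\psi$ and on the residual functions. The issues $x_i$ and $x_i'$ remain independent samples from $P$. By Sauer's lemma, $\mathcal F$ has at most $(u+1)^{O(Td)}$ traces on any $u$ points. Symmetrization and the finite-class Rademacher bound give

$$\mathbb E\sup_{R\in\mathcal F}\Big|\frac1m\sum_iy_i\mathbf 1_R(x_i)-\int_R\bar g\,dP\Big|\le\frac{O\big(\sqrt{Td\ln(2m)}\big)}m\;\mathbb E\Big(\sum_iy_i^2\Big)^{1/2}.$$

Without the conditioning, $\mathbb E\sum_iy_i^2\le4\eta_Jm$. Also $\ln(2m)=O(\lambda)$. The expected deviation is therefore $O(\sqrt{\eta_JTd\lambda/m})=O(\epsilon)$.

Since $|\hat\psi|\le2(J+1)=O(\lambda)$, the same argument bounds the deviation of the first sum in $\hat\Phi$ from $\int_R\hat\psi\,dP$ by $O(\lambda\sqrt{Td\lambda/m'})=O(\epsilon)$. Hence $\mathbb E\sup_{\mathcal F}|\hat\Phi-\Phi|=O(\epsilon)$. Together with Part 1, this shows that the output has expected regret $O(\epsilon)$.

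**Part 3: cost.** We have $T\le2\eta_J/\epsilon^2$, $k'\eta_J\le V$ and $k'>k/4$. Step 3 uses at most
$$2k'N'=O\big(V/\epsilon^2+\lambda\eta_J^2d/\epsilon^4\big)=\tilde O(Q^*)$$
votes, and $N'=\tilde O(\epsilon^{-2}+Q^*/k)$. Adding the cost of step 1 completes the proof. ∎

## Appendix B: Proof of Lemma 4.2

**(a)** Reveal the features of $t\le4r$ patterns one at a time. Each repeats an earlier feature with conditional probability at most $4r/B\le1/(e^2\lambda)$. The probability of at least $u=\lceil st/\lambda\rceil$ repeats is at most $\binom{st}u(e^2\lambda)^{-u}\le e^{-u}$. A union bound gives total failure probability at most $\sum_{t\ge1}(Me^{-s/\lambda})^t$. This is at most $2Me^{-s/\lambda}$ whenever the latter is below one.

**(b) and (c)** Since $\eta\ge\epsilon\ge e^{-\lambda}$, expansion implies that for any $t\le4r$ distinct issues,

$$\Pr[\text{all are open for a given voter}]\le\eta^{(1-1/\lambda)t}\le(e\eta)^t.\tag{2}$$

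Additional flags can only lower this probability.

For (c), fix the protocol's random choices, its sampled issues and all signs $\xi$. The answer to any query that is not a hit is now determined. The run up to the $H$-th hit is thus specified by the positions of the hits and the answers to them. There are at most $\binom QH2^H$ specifications. Each relevant one names $H$ voter–issue pairs, with at most $r$ per voter, all of which must be open. By (2) and independence across voters, the total probability is at most
$$\binom QH(2e\eta)^H\le(2e^2\eta Q/H)^H\le2^{-H}.$$

For (b), fix all other voters as well, and count positions only among the given voter's queries. The same calculation applies with $(k,r)$ in place of $(Q,H)$. ∎

## Appendix C: Proof of Theorem 4.3

All instances in Appendices C and D have finitely many issues. On a finite set, any labelling by a halfspace is also a labelling by a sufficiently large ball. It therefore suffices to construct halfspace voters.

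**Part 1: a testing bound.** Consider $M$ coins with values in $\{-1,1\}$ and means $\gamma\sigma_x$, where $\gamma\le1/2$ and $\sigma\in\{-1,1\}^M$ is uniform. A procedure that makes at most $F$ adaptive tosses misidentifies an expected fraction at least

$$\tfrac12\Big(1-\sqrt{3\gamma^2F/(2M)}\Big)\tag{3}$$

of the signs. To see this, reverse one sign $\sigma_x$. The KL divergence between the two transcript laws is $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$ times the expected number of tosses of coin $x$. Apply Pinsker's inequality, then average over $x$ and $\sigma$ using Jensen's inequality.

With a single issue and $l=\pm4\epsilon$, an $\epsilon$-optimal protocol errs with probability at most $1/4$. So (3) gives $N=\Omega(\epsilon^{-2})$. A protocol with $N$ voters uses at most $Nk$ votes, so it remains to bound $Q$. We may assume $Q\le d/\epsilon^4\le e^{4\lambda}$.

**Part 2: parameters.** Choose $s\equiv1\pmod4$ with $3\lambda^2\le s<3\lambda^2+4$, and let $B=\lfloor d/s\rfloor$. Then $r=\Omega(d/\lambda^3)$. By the hypothesis on $d$, we have $\lambda\ge5$, and $r$ exceeds any required constant multiple of $\lambda$. The top Fourier coefficient of the majority function on $s$ bits is [O'Donnell, 2014, §5.3]
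$$\kappa=2^{1-s}\binom{s-1}{(s-1)/2}\ge\frac1{\sqrt{2s}}.$$

Suppose first that $\epsilon>\kappa/80$, so that $Q^*=\tilde O(d)$. Let $P$ be uniform on the $d$ unit vectors, and let a unanimous electorate label them at random. The expected regret is at least $(1-Q/d)/2$, which forces $Q\ge3d/4$.

Otherwise, set

$$\eta=\max\Big\{\frac{80\epsilon}\kappa,\ \min\Big\{1,\frac r{30k}\Big\}\Big\},\qquad\gamma=\frac{40\epsilon}{\kappa\eta},\qquad K=\frac r{8\gamma^2},\qquad M=\Big\lfloor\frac K{32\eta}\Big\rfloor.$$

Then $\epsilon\le\gamma\le1/2$, and

$$30\eta k\le r\qquad\text{or}\qquad K=r/2.\tag{4}$$

Also $\lfloor r/64\rfloor\le M\le d/\epsilon^2\le e^{2\lambda}$. By Lemma 4.2(a), an expanding list of $M$ patterns exists. Let $P$ be uniform on their indicator vectors.

For a set $T$ of issues, let $\partial T$ be the symmetric difference of their patterns. If $0<|T|\le4r$, at least $(1-2/\lambda)s|T|$ features occur in exactly one of these patterns. Hence

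$$|\partial T|>s|T|/2.\tag{5}$$

**Part 3: the electorate.** Fix $\sigma\in\{-1,1\}^M$. A voter is $\eta$-gated, except that she flags every feature if more than $K$ issues are initially open. Let $O$ be her final set of open issues. Given that $x$ is initially open, (2) bounds the expected number of initially open issues by $1+e^2\eta M\le K/2$. Markov's inequality gives $\Pr[x\in O]\ge\eta/2$.

Condition on $O$. Choose $\theta\in(0,\pi/4)$ with $\sin2\theta=\gamma$. On $\{-1,1\}^O$ with the uniform measure, define
$$G(z)=\prod_{x\in O}(\cos\theta+\sigma_xz_x\sin\theta).$$
Then $G^2$ is the density of the product distribution $\pi^\circ$ with means $\gamma\sigma_x$. Let $g$ be the part of $G$ of degree at most $r$. The squared norm of the discarded part is
$$\Pr\big[\mathrm{Bin}(|O|,\sin^2\theta)>r\big]\le(eK\gamma^2/r)^r\le2^{-r}.$$

Put $\tilde g=g/\|g\|_2$, and let $\pi$ have density $\tilde g^2$. By Cauchy–Schwarz,

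$$d_{\rm TV}(\pi,\pi^\circ)\le\tfrac12\|\tilde g-G\|_2\,\|\tilde g+G\|_2=\sqrt{1-\|g\|_2^2}\le2^{-r/2}.\tag{6}$$

Write $a^U=\prod_{f\in U}a_f$ and $z^T=\prod_{x\in T}z_x$. The voter draws a sign $a_f$ for every feature. Relative to the uniform measure, these signs have density

$$\tilde g\big((a^{S_x})_{x\in O}\big)^2=\sum_{T\subseteq O,\ |T|\le2r}\mathbb E_\pi[z^T]\,a^{\partial T}.\tag{7}$$

This is a valid density: the left side is nonnegative, and the right side has mean one by (5).

The voter gives weight $a_f$ to each unflagged feature and weight $2s\xi$ to each flagged feature. Her vote is the sign of the total weight of $S_x$. She is therefore a halfspace voter. She votes $\xi$ outside $O$, and votes the majority of $a|_{S_x}$ on $x\in O$.

**Part 4: local views of a voter.** For a set $U$ of at most $sr$ features, let
$$\mathcal V(U)=\{T\subseteq O:\ |T|\le2r,\ \partial T\subseteq U\}.$$
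By (5), any $T$ with $|T|\le4r$ and $\partial T\subseteq U$ has $|T|\le2|U|/s\le2r$. So $\mathcal V(U)$ is a group under symmetric difference. Let $\mathrm{cl}(U)$ be the union of its members. A uniformly random member contains each element of $\mathrm{cl}(U)$ with probability $1/2$. Therefore

$$|\mathrm{cl}(U)|\le4|U|/s.\tag{8}$$

For $z\in\{-1,1\}^O$, define a function of $a|_U$ by
$$p_z^U(a)=\sum_{T\in\mathcal V(U)}z^Ta^{\partial T}.$$
It has four properties.

1. It is a probability density. It is the sum of a character over a group, so it equals $0$ or $|\mathcal V(U)|$. Its mean is one by (5).
2. If $U\subseteq U'$, the marginal of $p_z^{U'}$ on $U$ is $p_z^U$. Averaging removes exactly the terms with $\partial T\not\subseteq U$.
3. It depends on $z$ only through the coordinates in $\mathrm{cl}(U)$, and $\mathrm{cl}(U)$ grows with $U$.
4. By (7), the true density of $a|_U$ is $\mathbb E_{z\sim\pi}\,p_z^U$.

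For $x\in O$, (5) gives $\mathcal V(S_x)=\{\emptyset,\{x\}\}$. The expected vote on $x$, given $O$, is thus $\kappa\,\mathbb E_\pi z_x$. By (6), $\sigma_x\mathbb E_\pi z_x\ge\gamma-2^{1-r/2}\ge\gamma/2$. Consequently
$$\sigma_xl(x)\ge\eta\kappa\gamma/4=10\epsilon\qquad\text{for every }x.$$
If we read the output of an $\epsilon$-optimal protocol as a guess for $\sigma$, it gets an expected fraction at most $1/10$ of the signs wrong.

**Part 5: simulation by coins.** Let $H=\max\{\lceil30\eta Q\rceil,10\}$. Stop the protocol, with an arbitrary output, if it reaches $H$ hits in total or $r$ hits on one voter. By (4), either Lemma 4.2(b) applies or no voter has $r$ open issues. Together with Lemma 4.2(c), this bounds the probability of stopping by $2^{-10}+Q2^{-r}$.

We simulate each voter in the stopped protocol as follows. Draw her flags and $\xi$, and then draw $z\sim\pi$. Maintain the union $U$ of the patterns of her hits, together with values $a|_U$. At a new hit, enlarge $U$ and draw the new values from $p_z^U$ conditionally on the old ones.

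By property 2, the probabilities of these successive draws multiply to $2^{-|U|}p_z^U(a)$ for the final $U$. By property 4, averaging over $z$ gives the true probability. The simulation is therefore exact, including for adaptive and interleaved queries.

Now replace $\pi$ by $\pi^\circ$ for every queried voter. By (6), this changes the law of the run by at most $Q2^{-r/2}$. The coordinates of $z$ become independent coin tosses, and they are the simulation's only dependence on $\sigma$. By property 3, we need to toss $z_x$ only when $x$ enters $\mathrm{cl}(U)$. By (8), at most $4H$ tosses are made in total.

The errors introduced above sum to less than $1/20$. We have obtained a procedure that makes at most $4H$ tosses and has expected error fraction below $1/4$. By (3), $H>M/(24\gamma^2)$. This exceeds $10$, so $H=\lceil30\eta Q\rceil$ and

$$Q=\Omega\Big(\frac M{\eta\gamma^2}\Big)=\Omega\Big(\frac r{\eta^2\gamma^4}\Big)=\Omega\Big(\frac{r\kappa^4\eta^2}{\epsilon^4}\Big).$$

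Finally, $r=\tilde\Omega(d)$, $\kappa=\tilde\Omega(1)$ and $\eta^2=\tilde\Omega(\epsilon^2+\min\{1,d/k\}^2)$. Hence $Q=\tilde\Omega(Q^*)$. ∎

## Appendix D: Proof of Theorem 4.5

Here *negligible* means $n^{-\omega(1)}$, and *close* means at negligible total variation distance. We truncate $\chi$ to $[-n,n]$, which changes it negligibly.

We use the following standard form of lattice trapdoors [Gentry et al., 2008; Alwen and Peikert, 2011]. There are $m=O(n\log q)$, an efficiently samplable distribution $\Gamma$ on $\{v\in\mathbb Z^m:\|v\|_1\le n^2\}$, and an efficient generator of a matrix $A\in\mathbb Z_q^{n\times m}$ together with a trapdoor. The matrix is close to uniform. Except with negligible probability, it has two properties:

1. For $v\sim\Gamma$, the vector $Av$ has full support and is close to uniform.
2. Given the trapdoor and any $u$, one can efficiently sample from a distribution close to $\Gamma$ conditioned on $Av=u$.

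The distribution $\Gamma$ is a truncated discrete Gaussian of width $\tilde O(\sqrt n)$. We disregard the negligible event that any matrix below fails property 1, or that a generated matrix fails property 2.

Suppose that a protocol as in the theorem exists. Take $d=n^C$ for a fixed integer $C\ge6/\min\{\alpha,\rho\}$, and set

$$s=\lambda^3,\qquad B=\Big\lfloor\frac{d-1}{s(m+1)}\Big\rfloor,\qquad L=2(sn^2+2),\qquad W=2L+1,\qquad\eta=4\epsilon W^2.$$

For large $n$ we have $\epsilon\le\eta\le1$. Moreover, $\eta k=\tilde O(n^4d^{1-\alpha})=\tilde O(d/n^2)$, while $r=\tilde\Omega(d/n)$. So $30\eta k\le r$.

**Part 1: the issues.** Choose a uniform $u\in\mathbb Z_q^n$ and a uniform matrix $A_f$ for every feature $f$. These *public parameters* determine the instance.

To draw an issue, choose a uniform pattern $S$, a uniform bit $b$ and a uniform $t\in\mathbb Z_q^n$. With independent errors from $\chi$, compute
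$$y_f=A_f^\top t+e_f\quad(f\in S),\qquad y_0=u^\top t+e_0+b\,\frac{q-1}2,$$
reduced to integers in $[0,q)$. The issue $x$ has a block of $m+1$ coordinates for each feature $f$. This block is $(1,y_f)$ if $f\in S$ and zero otherwise. One further coordinate holds $y_0$, and any remaining coordinates are zero.

**Part 2: the electorate.** A voter draws uniform shares $u_1,\dots,u_s\in\mathbb Z_q^n$ with sum $u$. For each feature $f$ in row $i$, she draws a key $v_f$ from $\Gamma$ conditioned on $A_fv_f=u_i$. The function
$$\Lambda(x)=\frac2q\Big(y_0-\sum_{f\in S}\langle v_f,y_f\rangle\Big)$$
is linear in $x$ over the reals. Modulo $q$, the expression in parentheses equals $b(q-1)/2$ plus an error of magnitude at most $n+sn^3=o(q)$. Also $|\Lambda(x)|\le2(1+sn^2)$. So $\Lambda(x)$ is within $1/4$ of an integer $Z\in[-L,L]$ with $Z\equiv b\pmod2$. In particular, $b=b(x)$ is determined by $x$.

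The voter is $\eta$-gated. She draws $\tau$ uniformly from $\{-L,\dots,L\}$ and votes the sign of
$$(-1)^\tau\big(\Lambda(x)-\tau-\tfrac12\big)+\xi W\cdot\#\{\text{flagged features in }S\}.$$
This expression is affine in $x$, so she is a halfspace voter. Its first term has magnitude below $W$, so she votes $\xi$ unless $x$ is open.

Since $L$ is even, her vote on an open issue has mean, over $\tau$,

$$\frac1W\Big(\sum_{-L\le\tau<Z}(-1)^\tau-\sum_{Z\le\tau\le L}(-1)^\tau\Big)=\frac{2b-1}W.\tag{9}$$

Therefore $l(x)=\eta(2b(x)-1)/W$.

By (9), the halfspaces obtained by omitting the flag term have average score $\eta/(2W^2)=2\epsilon$. The protocol must therefore achieve $\mathbb E\Phi(R)\ge\epsilon$. For a fresh issue $x$, this means

$$\Pr[\mathbf 1_R(x)=b(x)]=\frac12+\frac W\eta\,\mathbb E\Phi(R)\ge\frac12+\frac1{4W}.\tag{10}$$

**Part 3: no session covers a fresh pattern.** A voter's session *touches* the features in the patterns of her hits. Answering her queries requires only the keys of touched features. Let $S^*=\{f_1,\dots,f_s\}$, with $f_i$ in row $i$, be a uniform pattern independent of the run. Call a session *bad* if it touches all of $S^*$.

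The protocol draws polynomially many issues, which we may sample in advance. By Lemma 4.2(a), their patterns are expanding except with probability $\mathrm{poly}(d)\,e^{-\lambda^2}$. If they are, Lemma 4.2(b) shows that a given session has $r$ or more hits with probability at most $2^{-r}$. A session with fewer hits touches at most $r$ features in each row, so it is bad with probability at most $(r/B)^s$. There are polynomially many sessions. Hence the expected number of bad sessions in a real run is negligible.

**Part 4: simulating the electorate.** We are given an LWE challenge with $sm+1$ columns. Choose $S^*$ uniformly, and interpret the challenge matrix as $[A_{f_1}|\cdots|A_{f_s}|u]$. Generate every other $A_f$ with a trapdoor. The joint law of $S^*$ and the public parameters is close to the real one. Issues can be sampled from the public parameters alone.

For any $i\in[s]$, we can generate all of a voter except her key $v_{f_i}$:

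- For each $j\ne i$, draw $v_{f_j}\sim\Gamma$ and set $u_j=A_{f_j}v_{f_j}$.
- Set $u_i=u-\sum_{j\ne i}u_j$.
- Use the trapdoors to draw the keys of all features outside $S^*$.
- Draw her flags, $\xi$ and $\tau$ as usual.

By the two trapdoor properties, the result is close to a real voter with that one key deleted.

To simulate a session, save the protocol's state, choose $i$ uniformly and run the session with such a partial voter. Abandon the attempt as soon as $f_i$ is touched. At the end, accept it if $f_i$ is the *first* untouched feature in the list $f_1,\dots,f_s$. If the attempt is not accepted, restore the state and try again with fresh randomness. Give up after $ns$ attempts. This rewinding is where we use the single-visit assumption.

Up to negligible error, an attempt is a real session paired with an independent uniform index $i$. A session that is not bad is accepted for exactly one value of $i$. A bad session is never accepted. An accepted session therefore has the real law conditioned on not being bad.

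Let $p$ be the probability that the real session is bad, given the saved state, the public parameters and $S^*$. If $p\le1/2$, we give up with probability at most $e^{-n/2}$, up to negligible error. So for every $p$, the simulated and real sessions are at distance at most $2p$ plus a negligible term.

Couple the simulated and real runs session by session. The probability that they ever differ is at most twice the expected number of bad sessions in the real run, plus a negligible term. By Part 3, this is negligible. The simulation thus runs in polynomial time and produces public parameters, a pattern $S^*$ and a region $R$ whose joint law is close to the real one.

**Part 5: breaking LWE.** The simulation has not used the challenge vector $(y_{f_1},\dots,y_{f_s},y)$. Draw a uniform bit $b$ and put $y_0=y+b(q-1)/2\bmod q$. Form the corresponding point $x^*$ with pattern $S^*$, and test whether $\mathbf 1_R(x^*)=b$.

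If the challenge is an LWE sample, then up to negligible error $x^*$ is a fresh issue from $P$. By (10), the test succeeds with probability at least $1/2+1/(4W)$, minus a negligible term. If the challenge is uniform, $b$ is independent of $(R,x^*)$, and the test succeeds with probability exactly $1/2$. Since $W=\tilde O(n^2)$, this contradicts LWE. ∎
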